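\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[prop]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Local stability of Belief Propagation fixed points\\ without homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation approximates the marginals of a Markov random field by an
iteration that may have many fixed points. Martin, Lasgouttes and Furtlehner
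gave a sufficient condition for a fixed point to be stable, and showed that
their threshold is also necessary when the fixed point is homogeneous. We
improve both halves of their theorem. Our main result is a sharp necessary
condition which assumes neither homogeneity nor randomness: on locally
tree-like factor graphs, stable fixed points obey the Kesten--Stigum bound
outside a vanishing fraction of the variables. For bounded degrees, a violation
produces a linear number of unstable modes, however strong the damping and for
every sweep made of boundedly many rounds. We also give an explicit necessary
condition on every factor graph without four-cycles, and a sufficient condition
that gains an unbounded factor on the earlier ones.
\end{abstract}

\section{Introduction}

Let $\x=(x_i)_{i\in\V}$ be a family of $n$ variables with values in
$\{1,\dots,q\}$, $q\ge2$, whose law is the Markov random field
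\[
 p(\x)\propto\prod_{i\in\V}\phi_i(x_i)\prod_{a\in\F}\psi_a(\x_a).
\]
The factors $a\in\F$ are nonempty subsets of $\V$, and the functions $\phi_i$
and $\psi_a$ are strictly positive. The factor graph $\G$ is the bipartite graph
with edge set $\E=\{ai: i\in a\}$. Its degrees are written $d_a$ and $d_i$.

Belief propagation (BP) \cite{Pearl} returns the marginals of $p$ when $\G$ is a
tree. On other graphs it converges to a unique fixed point if the interactions
are weak \cite{TJ,IFW,MK}. In general there are several fixed points, and the
stable ones are local minima of the Bethe free energy \cite{Heskes,WF}. Martin,
Lasgouttes and Furtlehner \cite{MLF} proved that a fixed point is stable if
$\lambda_1\mu_2<1$. Here $\lambda_1$ is the Perron eigenvalue of the
non-backtracking matrix of $\G$, and $\mu_2$ is the largest maximal correlation
between two variables of a factor under the beliefs. They also proved that
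$\lambda_1\mu_2\le1$ is necessary in the homogeneous case, where all pairs have
the same conditional beliefs. A comparison of Watanabe and Fukumizu \cite{WF}
refines the sufficient condition by giving each pair its own correlation.

Without homogeneity, contributions of different paths can cancel, and
$\lambda_1\mu_2\le1$ is no longer necessary. Statistical physics predicts that
the obstruction to stability is then the Kesten--Stigum, or de
Almeida--Thouless, bound \cite{KS,AT}, which involves squared correlations; see
\cite{Kab,LMR}. The prediction comes from following the variance of a random
perturbation on a tree. This computation does not locate the eigenvalues of the
Jacobian, which is not a normal matrix and is even nilpotent on a finite tree.
For random graphs and weights, the bulk of the spectrum has been bounded from
above \cite{BC,SM}. The closest lower bound is due to McKenzie \cite{McK}, who
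treats the unweighted non-backtracking matrix, with limits that may contain
cycles. In terms of BP, that is the parallel algorithm at a homogeneous fixed
point.

Theorem~\ref{thm:main}(iii) proves the prediction for arbitrary fixed points,
alphabets and factor sizes, and for damped and sequential updates. The beliefs
may depend on the graph in any way. Part (iv) shows that the threshold is exact.
We take from \cite{McK} the strategy of comparing a log-determinant with its
value on the covering tree, and of bounding that value by interpolation. The
new steps are a quantitative version for non-commuting weights on factors of any
size, its link with a spectral radius computed on the finite graph, and a
perturbation argument that reaches other schedules and counts unstable modes.
Parts (i) and (ii) are non-asymptotic bounds, and (i) contains the sufficient
conditions above.

Section~\ref{sec:bp} defines the algorithm and its schedules, and
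Section~\ref{sec:dyn} linearizes them. The theorem is stated and proved in
Section~\ref{sec:stab}. Section~\ref{sec:concl} lists what remains open.

\section{The belief propagation algorithm and its schedules}\label{sec:bp}

BP attaches a positive function $m_{ai}(x_i)$ to each edge. Its update is
\[
 \Theta_{ai}(m)(x_i)=\sum_{\x_{a\setminus i}}\psi_a(\x_a)
 \prod_{j\in a\setminus i}n_{ja}(x_j),\qquad
 n_{ja}=\phi_j\prod_{a'\ni j,\,a'\ne a}m_{a'j},
\]
and the beliefs are the probability laws $b_i\propto\phi_i\prod_{a\ni i}m_{ai}$
and $b_a\propto\psi_a\prod_{j\in a}n_{ja}$. As in \cite{MK,MLF}, proportional
messages are identified, which amounts to normalizing them. At a fixed point,
$b_i$ is the marginal of $b_a$ for every $a\ni i$.

\begin{defin}
An \emph{$L$-schedule} of scale $\alpha\in(0,1]$ gives each edge $e$ a round
$\tau_e\in\{1,\dots,L\}$ and a step $\alpha_e\in[\alpha/L,\alpha]$. A
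\emph{sweep} runs through the rounds in order. In round $t$, the messages with
$\tau_e=t$ are simultaneously replaced by
$m_e^{1-\alpha_e}\Theta_e(m)^{\alpha_e}$.
\end{defin}

Parallel BP, the algorithm studied in \cite{MLF}, is the case $L=\alpha=1$.
Uniform damping of any strength is the case $L=1$. We call a fixed point
\emph{stable} if the Jacobian of the sweep has spectral radius $\rho<1$, and
\emph{unstable} if $\rho>1$. Eigenvalues are counted with algebraic multiplicity.

\section{Message dynamic near a fixed point}\label{sec:dyn}

Consider a fixed point with beliefs $b$. Let $\Hs_i\subset L^2(b_i)$ be the
space of functions of mean zero. Put $\Hs_\V=\bigoplus_i\Hs_i$ and
$\Hs_\E=\bigoplus_{ai}\Hs_i$, of dimensions $N=(q-1)n$ and $N'=(q-1)|\E|$. We
write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius
and trace norms. For distinct $i,j\in a$, define
\[
 R^a_{ij}:\Hs_j\to\Hs_i,\qquad (R^a_{ij}f)(x_i)=\sum_{x_j}b_a(x_j\mid x_i)f(x_j).
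\]
The adjoint of $R^a_{ij}$ is $R^a_{ji}$, and $\mu_2=\max\|R^a_{ij}\|\le1$. Let
$R_a$ be the symmetric block matrix $(R^a_{ij})_{i,j\in a}$ with zero diagonal
blocks. Put $C_a=I+R_a$, $R=\bigoplus_aR_a$ and $C=I+R$. The quadratic form of
$C_a$ is the variance of $\sum_{i\in a}f_i(x_i)$ under $b_a$, so
$0\prec C_a\preceq d_aI$.

Define $U:\Hs_\V\to\Hs_\E$ by $(Uf)_{ai}=f_i$, and let $T=UU^\top-I$, so that
$(Tu)_{ai}=\sum_{a'\ni i,\,a'\ne a}u_{a'i}$. A perturbation of $\log m$ modulo
constants is a vector of $\Hs_\E$. Differentiating $\log\Theta$ shows that the
Jacobian of parallel BP is
\[
 J=RT.
\]
Its block $(ai,a'j)$ is $A_{ai}^{a'j}R^a_{ij}$, where $A_{ai}^{a'j}$ is $1$ if
$j\in a\cap a'$, $j\ne i$ and $a'\ne a$, and $0$ otherwise. By definition
$\lambda_1=\rho(A)$. A closed path of $A$ with $k$ steps contains a cycle of $\G$
of length at most $2k$.

Given a schedule, write $J=J_<+J_\ge$, where $J_<$ keeps the blocks $(e,e')$ with
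$\tau_{e'}<\tau_e$. With $D=\operatorname{diag}(\alpha_e)$, the Jacobian of the
sweep is
\[
 M=(I-DJ_<)^{-1}(I-D+DJ_\ge).
\]
Since $DJ_<$ is nilpotent, we have for $|z|\le1$
\begin{equation}\label{eq:sweep}
 \det(I-zM)=\det\bigl(I-z(I-D)\bigr)\det\bigl(I-P(z)\bigr),
\end{equation}
where
\[
 P(z)=D(z)(J_<+zJ_\ge),\qquad
 D(z)=\operatorname{diag}\Bigl(\frac{\alpha_e}{1-z+z\alpha_e}\Bigr),
 \qquad \|D(z)\|\le1 .
\]
The eigenvalues of $M$ of modulus larger than $1$ are therefore the inverses of
the zeros of $\det(I-P(z))$ in the open unit disc.

Several estimates will assume that, for some $\Delta\ge2$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:bounds}
 d_a\le\Delta,\qquad d_i\le\Delta,\qquad C_a\succeq\delta I
 \qquad\text{for all }a,i.
\end{equation}
The last bound can be checked on the model. If $\max\psi_a\le\omega\min\psi_a$,
then $b_a\ge\omega^{-d_a}\prod_{i\in a}b_i$, so $\delta=\omega^{-\Delta}$ works
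for all fields $\phi$ and all fixed points. Under \eqref{eq:bounds}, $K$ denotes
a constant that may change from line to line and is at most a fixed power of
$q\Delta/\delta$. Our lemmas hold for all symmetric $R_a$ with zero diagonal
blocks that satisfy \eqref{eq:bounds}, whether or not they come from beliefs.

The Bethe Hessian is the symmetric operator $H=I+U^\top(C^{-1}-I)U$ on $\Hs_\V$.
With $f_a=(f_i)_{i\in a}$, its quadratic form is
\begin{equation}\label{eq:H}
 \langle f,Hf\rangle=\sum_a\langle f_a,C_a^{-1}f_a\rangle-\sum_i(d_i-1)|f_i|^2 .
\end{equation}
The identity $\det(I-J)=\det C\,\det H$ is proved in \cite{WF}. We need a
one-sided version that survives perturbation. For $s>0$ let
\[
 \Psi(s)=\log\det C+\tr\log(|H|+sI),\qquad |H|=(H^2)^{1/2}.
\]

\begin{lem}\label{lem:pert}
Assume \eqref{eq:bounds}. For $0<s\le1$ and every complex matrix $E$,
\[
 \log|\det(I-J+E)|\le\Psi(s)+K\|E\|_1/s .
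\]
\end{lem}

\begin{proof}
The two Schur complements of
$\bigl(\begin{smallmatrix}C&RU\\U^\top&I\end{smallmatrix}\bigr)$ are $I-J$ and
$H$. Block elimination in the two orders gives
\[
 (I-J)\oplus I=Y_1(I\oplus H)Y_2,
\]
with $\det(Y_1Y_2)=\det C$ and $\|Y_1^{-1}\|,\|Y_2^{-1}\|\le K$. Hence
$\det(I-J+E)=\det C\,\det((I\oplus H)+E')$ with $\|E'\|_1\le K\|E\|_1$. Let
$V=I\oplus(|H|+sI)^{-1}$ and $X=((I\oplus H)+E')V$. Then $\|(I\oplus H)V\|\le1$
and $\|V\|\le1/s$. Applying $\log t\le t-1$ to the singular values of $X$ gives
$\log|\det X|\le\|X\|_1-(N+N')\le\|E'\|_1/s$.
\end{proof}

\section{Local stability of BP fixed points}\label{sec:stab}

Three quantities take the place of $\lambda_1\mu_2$. The first treats each factor
as a whole. Call positive numbers $(w_{ai})$ \emph{admissible} if
$\sum_{a\ni i}w_{ai}/(1+w_{ai})\le1$ for all $i$. With
$w_a=\bigoplus_{i\in a}w_{ai}I$, let
\[
 \sigma=\inf_{w\text{ admissible}}\ \max_a\|w_a^{-1/2}R_aw_a^{-1/2}\|.
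\]
The second is a trimmed sum of squared correlations per variable. If
$r_1\ge\dots\ge r_{N'}$ are the eigenvalues of $R$, let
\[
 \chi=\frac1N\sum_{N<k\le N'-N}r_k^2 .
\]
The third comes from the Kesten--Stigum operator, which acts on families
$\zeta=(\zeta_{ai})$ of symmetric operators on the spaces $\Hs_i$ by
\[
 (\K\zeta)_{ai}=\sum_{a'\ni i,\,a'\ne a}\ \sum_{j\in a'\setminus i}
 R^{a'}_{ij}\,\zeta_{a'j}\,R^{a'}_{ji}.
\]
For $S\subset\V$, define $R_S$ and $\K_S$ by setting $R^a_{ij}=0$ whenever $i$ or
$j$ is in $S$, and put $\kappa(S)=\rho(\K_S)$. This operation preserves
\eqref{eq:bounds}. For binary variables, $\kappa(\emptyset)$ is the Perron
eigenvalue of $A$ weighted by the squared correlation coefficients.

\begin{defin}\label{def:tree}
A sequence of models with $n\to\infty$, each with a chosen fixed point, is
\emph{tree-like} if \eqref{eq:bounds} holds with fixed $q,\Delta,\delta$ and, for
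each $g$, only $o(n)$ variables lie on cycles of length at most $g$. It satisfies
the \emph{Kesten--Stigum bound} if there are sets $S\subset\V$ such that
\begin{equation}\label{eq:KS}\tag{KS}
 |S|=o(n)\qquad\text{and}\qquad\kappa(S)\le1+o(1).
\end{equation}
\end{defin}

\begin{theo}\label{thm:main}
For every factor graph and every fixed point:
\begin{enumerate}
\item[(i)] $\rho(J)\le\sigma\le\lambda_1\mu_2$. In particular, the fixed point is
stable for parallel BP if $\sigma<1$.
\item[(ii)] If $\G$ has no cycle of length at most $4g$, for an integer $g\ge1$,
then $\rho(J)^2\ge\chi\cos\frac{\pi}{g+2}$.
\end{enumerate}
For every tree-like sequence:
\begin{enumerate}
\item[(iii)] Fix $L$ and give each model any $L$-schedule, with a scale $\alpha$
that may depend on the model. If \eqref{eq:KS} fails, there are $c>0$ and a
subsequence along which $M$ has at least $cn$ eigenvalues of modulus at least
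$1+c\alpha$. In particular, \eqref{eq:KS} is necessary for stability.
\item[(iv)] If \eqref{eq:KS} holds, then for every $\eps>0$ only $o(n)$
eigenvalues of $J$ have modulus at least $1+\eps$.
\end{enumerate}
\end{theo}

By (iii) and (iv), the failure of \eqref{eq:KS} is exactly the condition for
parallel BP to have, along a subsequence, a positive fraction of uniformly
unstable modes. For uniform degrees and binary variables with correlations
$\pm\mu_2$, the threshold is $\lambda_1\mu_2^2=1$, and stable fixed points exist
all the way up to it (Section~\ref{ssec:deg}).

Part (ii) needs no bound on degrees or interactions. Take a pairwise model on any
simple graph, so that $g=1$ is allowed, and a fixed point that is stable for
parallel BP. Then $\chi\le2$. The mutual information $\mathrm{MI}(b_a)$ of a pair
$a=\{i,j\}$, in nats, is at most its chi-square divergence from independence,
which is $\|R^a_{ij}\|_F^2$. As $\|R\|\le1$,
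\begin{equation}\label{eq:MI}
 \sum_a\mathrm{MI}(b_a)\le\tfrac12\tr R^2\le\tfrac12(N\chi+2N)\le2(q-1)n .
\end{equation}
The mean information per pair thus decays at least like the inverse of the mean
degree. Such a trade-off is suggested in the conclusion of \cite{MLF}, but it
does not follow from a sufficient condition.

\subsection{The sufficient condition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
A symmetric matrix $X$ with nonnegative entries has norm at most $\lambda$ if
$Xv\le\lambda v$ for some positive vector $v$. We use this twice.

Let $w$ be admissible. At a variable $i$, the operator $w^{1/2}Tw^{1/2}$ acts by
the matrix $X$ with entries $\sqrt{w_{ai}w_{a'i}}$ for $a\ne a'$ and zero
diagonal. The vector $v_a=\sqrt{w_{ai}}/(1+w_{ai})$ satisfies $Xv\le v$, so
$\|w^{1/2}Tw^{1/2}\|\le1$. Since $J$ is similar to
$(w^{-1/2}Rw^{-1/2})(w^{1/2}Tw^{1/2})$, we get $\rho(J)\le\sigma$.

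Let $\bar R$ and $\bar T$ be the matrices of the norms of the blocks of $R$ and
$T$. The entries of $\bar R\bar T$ are $A_{ai}^{a'j}\|R^a_{ij}\|$. For
$\lambda>\rho(\bar R\bar T)$, put $x=(\lambda I-\bar R\bar T)^{-1}\mathbf1>0$ and
$y=\bar Tx+\eps\mathbf1$, with $\eps>0$ so small that $\bar Ry\le\lambda x$. The
weights $w=x/y$ are admissible, because
$x_{ai}+y_{ai}\ge\sum_{a'\ni i}x_{a'i}$. The vector $v=\sqrt{xy}$ satisfies
$w^{-1/2}\bar Rw^{-1/2}v\le\lambda v$. The norm of a block matrix is at most that
of its matrix of block norms, so
$\sigma\le\rho(\bar R\bar T)\le\lambda_1\mu_2$.
\end{proof}

The intermediate quantity $\rho(\bar R\bar T)$ is the bound of \cite{WF}. The
gain over it is unbounded, even for binary variables. Recall that any positive
compatible beliefs form a fixed point of the model $\phi_i=b_i$,
$\psi_a=b_a/\prod_{i\in a}b_i$. Take $d_i=2$ and $d_a=k+1$, where
$k\equiv1\pmod4$ is prime. Paley's conference matrix $B$ of order $k+1$ is
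symmetric, has zero diagonal and entries $\pm1$ elsewhere, and satisfies
$B^2=kI$. Let $b_a$ be the law of the signs of a centered Gaussian vector with
covariance $I+B/(2\sqrt k)$. Then $R_a=\mu_2B$ with
$\mu_2=\frac2\pi\arcsin\frac1{2\sqrt k}$. The weights $w=1$ give $\sigma\le1/2$,
whereas $\rho(\bar R\bar T)=\lambda_1\mu_2\ge\sqrt k/\pi$.

\subsection{Graphs without short cycles}

We show that $J$ has many large real eigenvalues, which the remaining ones must
balance in the traces of even powers. Mulas and Torres \cite{MT} use inertia and
a vanishing trace to count the real eigenvalues of the non-backtracking
Laplacian. Here we also need their sizes.

\begin{lem}\label{lem:real}
If $N'>2N$, the eigenvalues of $J$ can be numbered $z_1,\dots,z_{N'}$ so that
$z_k$ is real and $|z_k|\ge|r_k|$ for $N<k\le N'-N$.
\end{lem}

\begin{proof}
We only use the symmetry of $R$. By continuity of eigenvalues, we may replace $R$
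by $R+\eps I$ and assume it invertible. Let $\iota(t)$ be the number of negative
eigenvalues of the symmetric matrix
\[
 R^{-1}(tI-J)=tR^{-1}+I-UU^\top,\qquad t>0.
\]
Since $UU^\top$ has rank at most $N$, we have $\iota(t)\le\#\{k:-t<r_k<0\}+N$.
For large $t$, $\iota(t)=\#\{k:r_k<0\}$. So at least $\#\{k:r_k\le-t\}-N$ of the
ordered eigenvalues of this matrix, which are continuous in the parameter, vanish
somewhere in $[t,\infty)$. If $j$ of them vanish at the same point, that point is
an eigenvalue of $J$ of multiplicity at least $j$. Hence $J$ has at least
$\#\{k:r_k\le-t\}-N$ eigenvalues in $[t,\infty)$. Replacing $R$ by $-R$, it has at
least $\#\{k:r_k\ge t\}-N$ eigenvalues in $(-\infty,-t]$. These counts hold for
all $t>0$, and the lemma follows by matching in order of modulus on each side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $N'\le2N$, then $\chi=0$. Otherwise we use Fej\'er's extremal polynomial. Let
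$v_j=\sin\frac{j\pi}{g+2}$ for $1\le j\le g+1$, let $v_j=0$ for other $j$, and put
\[
 c_k=\frac{\sum_jv_jv_{j+k}}{\sum_jv_j^2}\ge0,\qquad
 h(z)=\re\sum_{k=1}^gc_kz^k .
\]
Then $c_1=\cos\frac\pi{g+2}$. On the unit circle
$1+2h(z)=|\sum_jv_jz^j|^2/\sum_jv_j^2$, so $h\ge-1/2$ on the unit disc. Also
$h(t)\ge c_1t$ for $t\ge0$. The assumption on cycles gives $\tr J^{2k}=0$ for
$1\le k\le g$. For any $r>\rho(J)$, Lemma~\ref{lem:real} now yields
\[
 0=\sum_{k=1}^{N'}h(z_k^2/r^2)\ge c_1N\chi/r^2-N. \qedhere
\]
\end{proof}

\subsection{The covering tree}

Throughout this subsection we assume \eqref{eq:bounds}. Fix $i\in a$ and single
out the block of $i$:
\[
 C_a=\begin{pmatrix}I&W^\top\\W&C'\end{pmatrix},\qquad\Sigma=C'-WW^\top .
\]
As $\Sigma^{-1}$ is a principal block of $C_a^{-1}$, we have
$\delta I\preceq\Sigma\preceq\Delta I$. For $f_a=(f_i,f')$,
\[
 Q_{ai}(f_a):=\langle f_a,C_a^{-1}f_a\rangle-|f_i|^2
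 =\langle f'-Wf_i,\Sigma^{-1}(f'-Wf_i)\rangle\ge0 .
\]
Let $\zeta=\zeta_i\oplus\zeta'\succeq0$ be block diagonal, with one block per
variable of $a$. The minimum of $Q_{ai}(f_a)+\langle f',\zeta'f'\rangle$ over $f'$
is the quadratic form in $f_i$ of
\begin{equation}\label{eq:F}
 F_{ai}(\zeta)=W^\top\zeta'^{1/2}
 \bigl(I+\zeta'^{1/2}\Sigma\zeta'^{1/2}\bigr)^{-1}\zeta'^{1/2}W .
\end{equation}
So $F_{ai}$ is monotone, and $0\preceq F_{ai}\preceq\delta^{-1}I$ (take $f'=0$).
Formula \eqref{eq:F} and the Schur complement formula give
\begin{gather}
 \frac{(R_a\zeta R_a)_{ii}}{1+\Delta\|\zeta\|}\preceq F_{ai}(\zeta)
 \preceq(R_a\zeta R_a)_{ii}=W^\top\zeta'W,\label{eq:Fb}\\
 \bigl[(C_a^{-1}+\zeta)^{-1}\bigr]_{ii}
 =\bigl(I+\zeta_i+F_{ai}(\zeta)\bigr)^{-1}.\label{eq:schur}
\end{gather}

For $s>0$, and with $\xi_a=\bigoplus_{i\in a}\xi_{ai}$, consider the equations
\begin{equation}\label{eq:cav}
 \eta_{ai}=F_{ai}(\xi_a),\qquad\theta_i=sI+\sum_{a\ni i}\eta_{ai},\qquad
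 \xi_{ai}=\theta_i-\eta_{ai}.
\end{equation}
At $s=0$, their linearization around $\xi=0$ is $\xi=\K\xi$. They imply
\begin{equation}\label{eq:sumxi}
 \sum_{a\ni i}\xi_{ai}=(d_i-1)\theta_i+sI .
\end{equation}
To a solution we associate
\[
 \Phi(s)=\sum_a\log\det(I+C_a\xi_a)-\sum_i(d_i-1)\log\det(I+\theta_i).
\]
The next lemma is a factor graph version of the formula of \cite{BBGSS} for
log-determinants on trees.

\begin{lem}\label{lem:tree}
The system \eqref{eq:cav} has a solution with $\xi_{ai}\succeq sI$, smooth in
$s>0$, for which $\Phi$ is increasing. Along a tree-like sequence,
$\Phi(s)=\Psi(s)+o(n)$ for each fixed $s>0$.
\end{lem}

\begin{proof}
Formula \eqref{eq:H} defines an operator $\tilde H$, of norm at most $K$, on the
square-summable vectors of the universal cover of each component of $\G$. Root
this tree at a variable $i$, and let $\pi(a')$ be the parent of the factor $a'$.
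The root has $d_i$ children and any other variable $j$ has $d_j-1$. Therefore
\begin{equation}\label{eq:root}
 \langle f,\tilde Hf\rangle=|f_i|^2+\sum_{a'}Q_{a'\pi(a')}(f_{a'})\ge0 .
\end{equation}
For $a\ni i$, consider the branch made of $a$ and its descendants. With $f_i$
fixed, minimize $\sum_{a'}Q_{a'\pi(a')}(f_{a'})+s\sum_j|f_j|^2$, both sums running
over the branch. The minimum is a quadratic form
$\langle f_i,\eta_{ai}f_i\rangle\ge0$. It is a Schur complement with respect to a
block bounded below by $sI$, hence smooth in $s$, and it depends only on the image
of the edge $ai$ in $\G$. Minimizing first below the children of $a$ gives
\eqref{eq:cav}. Minimizing over all branches in \eqref{eq:root} gives
$[(\tilde H+sI)^{-1}]_{ii}=(I+\theta_i)^{-1}$.

Let $\nu$ be the sum, over $i\in\V$, of the traces of the spectral measures of
$\tilde H$ at one lift of $i$. It has mass $N$ and is carried by $[0,K]$. By
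\eqref{eq:schur}, the block $ii$ of $(C_a^{-1}+\xi_a)^{-1}$ is
$(I+\theta_i)^{-1}$. Differentiating $\Phi$ and using \eqref{eq:sumxi}, we get
\[
 \Phi'(s)=\sum_i\tr(I+\theta_i)^{-1}=\int\frac{d\nu(x)}{x+s}.
\]
As $s\to\infty$, the $\eta_{ai}$ stay bounded, so
$\Phi(s)-N\log s\to\log\det C$. Hence
\[
 \Phi(s)=\log\det C+\int\log(x+s)\,d\nu(x).
\]
The blocks $ii$ of $H^k$ and $\tilde H^k$ agree if the ball of radius $2k+2$
around $i$ is a tree. Along a tree-like sequence, this gives
$\tr H^k=\int x^kd\nu+o(n)$ for each $k$. It remains to approximate
$\log(|x|+s)$ uniformly by polynomials on $[-K,K]$.
\end{proof}

From now on we use this solution with $0<s\le1$, and we put $h_i=\|\theta_i\|$.
Note that $\|\xi_{ai}\|,\|\eta_{ai}\|\le h_i\le K$. Small values of $h_i$ imply the
Kesten--Stigum bound:

\begin{lem}\label{lem:super}
For $\eps>0$, the set $S=\{i:h_i>\eps\}$ satisfies $\kappa(S)\le1+\Delta\eps$.
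\end{lem}

\begin{proof}
Let $\zeta_{aj}=\xi_{aj}$ for $j\notin S$ and $\zeta_{aj}=0$ for $j\in S$. By
monotonicity and \eqref{eq:Fb},
\[
 \xi_{ai}\succeq\sum_{a'\ni i,\,a'\ne a}F_{a'i}(\zeta_{a'})
 \succeq\frac{(\K\zeta)_{ai}}{1+\Delta\eps}
 \succeq\frac{(\K_S\xi)_{ai}}{1+\Delta\eps}.
\]
The map $\K_S$ preserves the semidefinite order, and every symmetric family lies
between two multiples of $\xi\succ0$. The bound follows by iteration.
\end{proof}

The central estimate says that the $h_i$ are small on average unless $\Phi$ is
negative and of order $n$.

\begin{lem}\label{lem:gap}
We have $\Phi(s)\le Ns$ and, for every integer $k\ge1$,
\[
 \frac1n\sum_ih_i\le K(1-\delta)^k+Ks+K^k\Bigl(\frac{Ns-\Phi(s)}n\Bigr)^{1/6}.
\]
\end{lem}

\begin{proof}
Let $\Gamma_a=\xi_a^{1/2}R_a\xi_a^{1/2}$ and $\gamma_a=\|\Gamma_a\|$.

\emph{Step 1: $\Phi$ controls the $\gamma_a$.} For $0\le u\le1$, put
$X_i=I+u\theta_i$ and $G_{ai}=F_{ai}(u\xi_a)-uF_{ai}(\xi_a)$. By \eqref{eq:schur}
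and \eqref{eq:sumxi},
\begin{align*}
 \log\det(I+C_a\xi_a)&=\int_0^1\sum_{i\in a}
   \tr\bigl[\xi_{ai}(X_i+G_{ai})^{-1}\bigr]du,\\
 (d_i-1)\log\det(I+\theta_i)&=\int_0^1
   \tr\Bigl[\Bigl(\sum_{a\ni i}\xi_{ai}-sI\Bigr)X_i^{-1}\Bigr]du .
\end{align*}
Since $X_i\succeq I$, it follows that
\begin{equation}\label{eq:deficit}
 Ns-\Phi(s)\ge\sum_{ai}\int_0^1
 \tr\bigl[\xi_{ai}\bigl(X_i^{-1}-(X_i+G_{ai})^{-1}\bigr)\bigr]du .
\end{equation}
Fix $ai$, write $\xi_a=\xi_{ai}\oplus\xi'$, and let
$Z=\xi'^{1/2}\Sigma\xi'^{1/2}$. Then $\delta\xi'\preceq Z\preceq KI$, and
\eqref{eq:F} gives
\begin{align*}
 G_{ai}&=u(1-u)\,W^\top\xi'^{1/2}Z(I+uZ)^{-1}(I+Z)^{-1}\xi'^{1/2}W\\
 &\succeq K^{-1}u(1-u)\,W^\top\xi'^2W .
\end{align*}
For $X\succeq I$ and $G\succeq0$, diagonalizing $X^{-1/2}GX^{-1/2}$ shows that
\[
 X^{-1}-(X+G)^{-1}\succeq\frac{X^{-1}GX^{-1}}{1+\|G\|}.
\]
So the integrand in \eqref{eq:deficit} is at least
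$K^{-1}u(1-u)\|\xi'WX_i^{-1}\xi_{ai}^{1/2}\|_F^2$. Let $\beta_{ai}\le K$ be the
value of this Frobenius norm at $u=0$. The norm is $K$-Lipschitz in $u$, so it is
at least $\beta_{ai}/2$ for $u\le\beta_{ai}/(2K)$. The integral is therefore at
least $K^{-1}\beta_{ai}^4$.

Let $v$ be a unit eigenvector of $\Gamma_a$ with eigenvalue $\pm\gamma_a$. As
$\|R_a\|\le\Delta$, we have $\gamma_a\le\Delta|\xi_a^{1/2}v|^2$, and so
\[
 \sum_{i\in a}\beta_{ai}^2=\|\xi_a^{1/2}\Gamma_a\|_F^2
 \ge\gamma_a^2\,|\xi_a^{1/2}v|^2\ge\gamma_a^3/\Delta .
\]
With the Cauchy--Schwarz inequality, we conclude that
\begin{equation}\label{eq:gamma}
 \sum_a\gamma_a^6\le K\bigl(Ns-\Phi(s)\bigr).
\end{equation}

\emph{Step 2: the $\gamma_a$ control the $h_i$.} We have
$WW^\top=C'-\Sigma\preceq(1-\delta)I+(C'-I)$, and $C'-I$ is a principal block of
$R_a$. By \eqref{eq:Fb},
\begin{equation}\label{eq:eta}
 \|\eta_{ai}\|\le\|\xi'^{1/2}WW^\top\xi'^{1/2}\|
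 \le(1-\delta)\max_{j\in a}h_j+\gamma_a .
\end{equation}
Again by \eqref{eq:Fb},
$\xi_{ai}^{1/2}\eta_{ai}\xi_{ai}^{1/2}\preceq(\Gamma_a^2)_{ii}$. Hence
$\|\xi_{ai}^{1/2}\eta_{ai}^{1/2}\|\le\gamma_a$ and
$\|\xi_{ai}\eta_{ai}\|\le h_i\gamma_a$. Evaluate the identity
\[
 \theta_i(\theta_i-sI)=\sum_{a\ni i}\bigl(\eta_{ai}^2+\xi_{ai}\eta_{ai}\bigr)
\]
on a top unit eigenvector of $\theta_i$. Since
$\sum_{a\ni i}\eta_{ai}\preceq h_iI$, this gives
\[
 h_i(h_i-s)\le h_i\max_{a\ni i}\|\eta_{ai}\|+h_i\sum_{a\ni i}\gamma_a .
\]
Dividing by $h_i$ and using \eqref{eq:eta},
\[
 h_i\le s+(1-\delta)\max_{\operatorname{dist}(i,j)\le2}h_j
 +2\Delta\max_{a\ni i}\gamma_a .
\]
After $k$ iterations,
\[
 h_i\le K(1-\delta)^k+\frac s\delta
 +\frac{2\Delta}\delta\max_{\operatorname{dist}(i,a)<2k}\gamma_a .
\]
Each factor occurs in this maximum for at most $K^k$ variables, and there are at
most $\Delta n$ factors. Sum over $i$, then apply H\"older's inequality and
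\eqref{eq:gamma}.
\end{proof}

\subsection{Tree-like graphs}

\begin{prop}\label{prop:equiv}
For a tree-like sequence, the following are equivalent:
\begin{enumerate}
\item[(a)] the bound \eqref{eq:KS} holds;
\item[(b)] $\liminf\Psi(s)/n\ge0$ for every fixed $s\in(0,1]$;
\item[(c)] one can choose $s\in(0,1]$ for each model so that $\sum_ih_i=o(n)$.
\end{enumerate}
\end{prop}

\begin{proof}
Assume (b). By Lemmas~\ref{lem:tree} and~\ref{lem:gap}, taking $k$ large and then
$s$ small makes $\limsup\frac1n\sum_ih_i$ arbitrarily small. A diagonal choice
gives (c).

Assume (c). Lemma~\ref{lem:super} with $\eps=(\frac1n\sum_ih_i)^{1/2}$ gives (a),
because $|S|\le\eps n$.

Assume (a). Choose $t\le1$, tending to $1$, with $t^2\kappa(S)<1$. Mark with a
circle the objects built from $R^\circ=tR_S$, which satisfies \eqref{eq:bounds}.
By \eqref{eq:Fb}, $\xi^\circ\preceq sI+\K^\circ\xi^\circ$. As $\rho(\K^\circ)<1$,
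iteration gives $\xi^\circ\preceq s\sum_{k\ge0}(\K^\circ)^kI$. For each model,
$\xi^\circ$, $\theta^\circ$ and $\Phi^\circ(s)$ thus tend to $0$ with $s$. Since
$\Phi^\circ$ is increasing, it is nonnegative, and Lemma~\ref{lem:tree} gives
$\liminf\Psi^\circ(s)/n\ge0$. The operators $C,C^\circ,H,H^\circ$ are uniformly
bounded. Both $C-C^\circ$ and $H-H^\circ$ are sums of an operator of rank $o(n)$
and one of norm $o(1)$. The traces of fixed powers therefore differ by $o(n)$, and
polynomial approximation gives $\Psi(s)=\Psi^\circ(s)+o(n)$. This proves (b).
\end{proof}

We use the following compactness theorem \cite[Theorem 4.1.9]{Hor}. A sequence of
subharmonic functions on a connected open set, uniformly bounded above, either
tends to $-\infty$ locally uniformly or has a subsequence that converges in
$L^1_{\rm loc}$ to a subharmonic function.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
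By Proposition~\ref{prop:equiv}, there are $s\in(0,1]$, $c_0>0$ and a subsequence
along which $\Psi(s)\le-2c_0n$. We may assume that $\alpha\to\alpha_0\in[0,1]$.
Map the half-plane $\re w>0$ onto the unit disc by
$z=(1-\alpha w)/(1+\alpha w)$, and put
\[
 u_n(w)=\frac1n\log\bigl|\det\bigl(I-P(z)\bigr)\bigr| .
\]
Each block row and block column of $J$ has at most $\Delta^2$ nonzero blocks, of
norm at most $1$. So $J_<$, $J_\ge$ and $P(z)$ have norm at most $\Delta^2$, and
the $u_n$ are subharmonic and uniformly bounded above. The entries of $D(z)$ are
\[
 \frac{1+\alpha w}{1+\ell_ew},\qquad\ell_e=\frac{2\alpha}{\alpha_e}-\alpha\in[1,2L].
\]
Consequently
\begin{equation}\label{eq:Dw}
 |z-1|\le2|w|,\qquad\|D(z)-I\|\le2L|w|,\qquad\|D(z)\|\le\alpha+1/|w| .
\end{equation}

The first two bounds give $\|J-P(z)\|_1\le KL|w|n$. By Lemma~\ref{lem:pert},
$u_n\le-c_0$ on a fixed half-disc centered at $w=0$.

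Next, there is a fixed disc $\Omega$ on which $\|P(z)^L\|\le1/2$ for large $n$. If
$\alpha_0=0$, take a disc on which $|w|\ge4\Delta^2$ and use the third bound in
\eqref{eq:Dw}. If $\alpha_0>0$, take a small disc around $1/\alpha_0$. There $|z|$
is small, and $(D(z)J_<)^L=0$ gives $\|P(z)^L\|\le(2\Delta^2)^L|z|$. On $\Omega$,
\[
 u_n=-\re\sum_{k\ge1}\frac{\tr P(z)^k}{kn},
\]
and the terms decay geometrically, uniformly in $n$. For fixed $k$, the matrix $A$
has $o(n)$ closed paths with $k$ steps. So each term tends to $0$, and $u_n\to0$
uniformly on $\Omega$.

Along a further subsequence, $u_n$ thus converges in $L^1_{\rm loc}$ to a
subharmonic function $u$. Almost everywhere, $u=0$ on $\Omega$ and $u\le-c_0$ on
the half-disc. Harmonic functions are real analytic, so $u$ is not harmonic. Hence
there is a smooth function $0\le\varphi\le1$, with compact support in the
half-plane, such that $\int u\,\nabla^2\varphi>0$. Summing over the zeros of the
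determinant with multiplicity,
\[
 \frac{2\pi}n\sum_{\text{zeros }w}\varphi(w)=\int u_n\nabla^2\varphi
 \longrightarrow\int u\,\nabla^2\varphi>0 .
\]
So the support of $\varphi$ contains at least $cn$ zeros for large $n$. By
\eqref{eq:sweep}, each gives an eigenvalue $1/z$ of $M$, and
\[
 |1/z|^2=1+\frac{4\alpha\re w}{|1-\alpha w|^2}.
\]
As $w$ stays in a compact subset of the half-plane, $|1/z|\ge1+c\alpha$ after
decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Choose $s$ as in Proposition~\ref{prop:equiv}(c), and put
$\eps_n=(\frac1n\sum_ih_i)^{1/2}$. With $\xi=\bigoplus_e\xi_e$, the matrix
$\hat J=\xi^{-1/2}TR\,\xi^{1/2}$ has the same eigenvalues as $J$. For $e=ai$,
\eqref{eq:Fb} gives
\[
 \sum_{e'}\hat J_{ee'}\hat J_{ee'}^\top=\xi_e^{-1/2}(\K\xi)_e\,\xi_e^{-1/2}
 \preceq\Bigl(1+\Delta\max_{\operatorname{dist}(i,j)\le2}h_j\Bigr)I .
\]
In particular $\|\hat J\|\le K$, whatever the value of $s$. Fix $k$. For all but
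$o(n)$ edges $e=ai$, the ball of radius $2k+2$ around $i$ is a tree on which
$h_j\le\eps_n$. For such an edge, each block $(\hat J^k)_{ee'}$ comes from at most
one path. Therefore
\[
 \sum_{e'}(\hat J^k)_{ee'}(\hat J^k)_{ee'}^\top
 =\xi_e^{-1/2}(\K^k\xi)_e\,\xi_e^{-1/2}\preceq(1+\Delta\eps_n)^kI ,
\]
and $\|\hat J^k\|_F^2\le N'+o(n)$. By Schur's inequality, $\|\hat J^k\|_F^2$ is at
least the sum of $|\lambda|^{2k}$ over the eigenvalues $\lambda$ of $J$. So at most
$(1+\eps)^{-2k}(N'+o(n))$ of them have modulus at least $1+\eps$. Since
$N'\le Kn$ and $k$ is arbitrary, the claim follows.
\end{proof}

\subsection{Uniform degrees and unbounded degrees}\label{ssec:deg}

When the degrees are uniform, $\lambda_1=(d_a-1)(d_i-1)$, and part (iii) has a
consequence with no exceptional set. Let $\underline\mu$ be the smallest singular
value of all the $R^a_{ij}$. For binary variables, this is the smallest absolute
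value of a correlation coefficient.

\begin{cor}\label{cor:reg}
Given $q,\Delta,\delta,L$ and $\eps>0$, there is $g$ with the following property.
If $\G$ has uniform degrees and girth at least $g$, every fixed point that
satisfies \eqref{eq:bounds} and $\lambda_1\underline\mu^2\ge1+\eps$ is unstable for
every $L$-schedule.
\end{cor}

\begin{proof}
Let $x>0$ be the smallest eigenvalue of all the $\xi_e$. Since
$\K I\succeq\lambda_1\underline\mu^2I$, monotonicity and \eqref{eq:Fb} give
$x\ge\lambda_1\underline\mu^2x/(1+\Delta x)$. So $h_i\ge x\ge\eps/\Delta$ for all
$i$ and $s$. Counterexamples of growing girth would form a tree-like sequence that
violates Proposition~\ref{prop:equiv}(c), and hence \eqref{eq:KS}. This contradicts
Theorem~\ref{thm:main}(iii).
\end{proof}

The threshold $1$ cannot be lowered. Marcus, Spielman and Srivastava \cite{MSS}
proved that every $d$-regular bipartite graph, $d\ge3$, has a signed adjacency
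matrix $B$ with spectrum in $[-2\sqrt{d-1},2\sqrt{d-1}]$. On such a graph, of any
girth, take spins $x_i=\pm1$ and pair beliefs $(1+\mu B_{ij}x_ix_j)/4$, with
$0<\mu<1$. The identity $\det(I-J)=\det C\det H$, applied to $zR$, reads
\[
 \det(I-zJ)=(1-z^2\mu^2)^{n(d-2)/2}\det\bigl(I-z\mu B+(d-1)z^2\mu^2I\bigr).
\]
Hence $\rho(J)^2=(d-1)\mu^2=\lambda_1\mu^2$, and the fixed point is stable whenever
$\lambda_1\mu^2<1$. This also shows that $\lambda_1\mu_2\le1$ is not necessary
without homogeneity. Since $\chi=(d-2)\mu^2$ here, the ratio of the two sides in
part (ii) tends to $1$ as $d$ and $g$ grow.

Finally, \eqref{eq:KS} remains necessary for Poisson degrees, as in sparse
Erd\H os--R\'enyi graphs and hypergraphs, if the steps are bounded below.

\begin{prop}
In Definition~\ref{def:tree}, replace the bound $d_i\le\Delta$ by
$\sum_i\exp(d_i/\Delta)\le\Delta n$. Fix $L$, and suppose that each model has an
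$L$-schedule of scale $1$ with $\rho(M)\le1$. Then \eqref{eq:KS} holds.
\end{prop}

\begin{proof}
A graph has at most $\sum_vd_v^k$ walks of length $k$ \cite{FG}, and here this is
$O(n)$ for each $k$. By Cauchy--Schwarz and this bound for length $2k$, only $o(n)$
walks of length $k$ start in a given set of $o(n)$ nodes. So $A$ still has $o(n)$
closed paths of each fixed length.

By \eqref{eq:sweep}, the Taylor coefficients of $\log\det(I-P(z))$ at $0$ have
modulus at most $2N'$. The coefficient of $z^k$ is a sum of bounded contributions
of closed paths with at most $kL$ steps, so it is $o(n)$. Thus
$\log|\det(I-P(t))|=o(n)$ for each fixed $t\in(0,1)$. Moreover
$\|J\|_1\le\|R\|\,\|T\|_1=O(n)$ and $\|J_<\|_1\le L\|J\|_1$, which gives
$\|P(t)-J\|_1=O((1-t)n)$.

Fix a large $d$ and let $S_d=\{i:d_i>d\}$. Replace $R$ by $R_{S_d}$, and split each
$i\in S_d$ into $d_i$ variables of degree one. The splitting changes neither
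$J^\circ=R_{S_d}T$ nor $\K_{S_d}$. We obtain a tree-like sequence with degree bound
$d$ and $n^\circ$ variables, $n\le n^\circ=O(n)$, for which $K=d^{O(1)}$.
Separating the blocks of $T$ at $S_d$ from the others gives
\[
 \|J-J^\circ\|_1=O\Bigl(d\sum_{i\in S_d}d_i\Bigr)=O\bigl(d^2e^{-d/\Delta}n\bigr).
\]
Apply Lemmas~\ref{lem:pert} and~\ref{lem:tree} to the new sequence, with
$E=J^\circ-P(t)$, and let $t\to1$. This yields
$\liminf\Phi^\circ(s)/n^\circ\ge-d^{O(1)}e^{-d/\Delta}/s$. Now take
$s=e^{-d/(2\Delta)}$ and $k=\lceil\sqrt d\,\rceil$ in Lemma~\ref{lem:gap}. For
large $d$, we get $\limsup\frac1{n^\circ}\sum_ih_i^\circ\le d^{-4}$.
Lemma~\ref{lem:super} with $\eps=d^{-2}$ then provides, for large $n$, a set
$S\supset S_d$ with $|S|=O(n/d^2)$ and $\kappa(S)\le1+1/d$. Letting $d$ tend to
infinity slowly proves \eqref{eq:KS}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a homogeneous fixed point, the single number $\lambda_1\mu_2$ decides
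stability. In general there are two thresholds. Parallel BP is stable when
$\sigma<1$. On tree-like graphs it is unstable beyond the Kesten--Stigum bound,
and neither damping nor sweeping in boundedly many rounds can help. Both
behaviors occur in between: for $1/\lambda_1<\mu<1/\sqrt{\lambda_1}$, the signed
example of Section~\ref{ssec:deg} is stable, while the homogeneous one on the same
graph is unstable by \cite{MLF}. On dense graphs, \eqref{eq:MI} limits the
information that a stable fixed point can carry. Our proof of (iii) does not cover
sweeps with an unbounded number of rounds, or sweeps that update a message several
times, and we leave these cases open.

\end{document}
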